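# Implementing the sparse vector technique with inexact coins

Claude

*Autonomous unpublished manuscript*

**Impossibility of pure privacy on unbounded streams, and the memory needed for bounded ones**

## Abstract

The sparse vector technique answers an unlimited stream of threshold queries at a fixed privacy cost. Ilvento showed how to keep this guarantee, with pure differential privacy, under finite precision arithmetic. That implementation still assumes perfectly fair coins. For a single count the assumption is unnecessary: pure privacy is possible when each coin has a data-independent bias of at most γ, which may depend on the earlier coins.

In this work, we show that the assumption is necessary for unbounded streams. For every γ > 0, no mechanism that receives query values one at a time can tolerate bias γ with pure privacy and answer an unbounded stream with failure probability β < 1/2. This holds for every finite ε, all finite error margins and unlimited memory. As a consequence, no purely private continual counter that tolerates bias can keep its error below 0.49t at all large times t with probability 2/3.

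We then consider T adaptive queries with c ≥ 2 positive answers and ε ≤ 1. Error α with failure probability at most 1/(32α) requires Ω(c log(eT/c)) − O(log(2α)/γ) bits of memory, whereas O(log α) bits suffice with fair coins. For γ below a constant, we give a purely private mechanism that matches this bound up to polylogarithmic factors for constant ε, with error polynomial in c and log T.

## 1 Introduction

Sparse vector is useful because its negative answers are free. Ilvento [15] pointed out that this also makes it fragile, since a small defect in one step can be amplified over many steps. She removed the defects of finite precision by implementing a discrete version exactly, and asked whether exactness is required.

We study this question for the random coins. Our model of inexact coins is the Santha–Vazirani source [17], in which each coin may have a small bias depending on the earlier coins. The source never sees the data. Such sources rule out encryption [6], but Dodis, López-Alt, Mironov and Vadhan [5] showed that they suffice for releasing a count with pure differential privacy. We show that this does not extend to mechanisms that run indefinitely, because later coins can expose earlier ones. Our results are as follows.

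1. **Unbounded streams need exact coins.** If the bias bound is any positive constant, purely private sparse vector on an unbounded stream of values is impossible with failure probability below 1/2 (Theorem 3.4). So is continual counting with error at most bt at all large times t, for any b < 1/2 (Corollary 3.5). Ignoring the data gives error t/2, and fair coins give polylogarithmic error [3, 9].

2. **Bounded streams need stored randomness.** Let H = c log(eT/c). For c ≥ 2, ε ≤ 1, adaptive queries and failure probability at most 1/(32α), error α requires Ω(H) − O(log(2α)/γ) bits of memory (Theorem 4.1). Under these conditions, a machine with o(H) bits has error exponential in γH.

3. **That much memory nearly suffices.** For every ζ > 0 and bias below a constant depending on ζ, we give a purely private sparse vector. For constant ε and inverse polynomial failure probability, it has error O(H^{1+ζ} log T) and uses O(H log³ H) bits (Theorem 5.6).

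## 2 Preliminaries

### Inexact coins

We write log for the base-2 logarithm. Following [5], γ denotes bias, and not granularity as in [15].

**Definition 2.1** ([17]). For 0 < γ < 1, a **γ-source** is a distribution on infinite bit sequences in which each bit, conditioned on all earlier bits, equals 1 with probability in [(1−γ)/2, (1+γ)/2].

Fair coins form a γ-source. Conditioned on any prefix, the remaining coins of a γ-source again form a γ-source.

The closest earlier work is [5], whose mechanism uses *consistent sampling*: the same coins usually produce the same output on adjacent databases. Dodis and Yao [7] proved negative results for one-shot mechanisms under weaker sources, such as block sources. The effect of degraded randomness on a deployed library is measured in [11]. Fair bits cannot be extracted from a γ-source [17], but the source can be *condensed* [8, 12], and we use this in Section 5.

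### Sparse vector

In round t, a mechanism receives an integer $x_t$, reads some further coins, and outputs ⊥ or ⊤. Here $x_t$ is the value of a sensitivity-1 query minus its threshold. The mechanism stops after c outputs ⊤ or after round T, where T may be infinite. Initialization is part of round 1. With fair coins, every round must finish with probability 1.

A mechanism has **memory S** if it keeps S bits between rounds. In our lower bounds it may also consult all earlier values and answers for free, and its computation is unlimited.

**Definition 2.2.** A mechanism $\mathcal M$ is **ε-private under bias γ** if, for every γ-source, all streams x, x′ with $|x_t-x'_t|\le1$ for all t, and every finite answer sequence y,

$$\Pr[\mathcal M(x)\text{ begins with }y]\le e^{\varepsilon}\Pr[\mathcal M(x')\text{ begins with }y].$$

This covers adaptive queries, because fixing y fixes the queries of a deterministic analyst. Our lower bounds use the definition only for streams that differ in one position.

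**Definition 2.3.** Fix positive integer margins $\alpha_1,\alpha_2,\dots$. The answer ⊤ is **incorrect** if $x_t\le-\alpha_t$, and ⊥ is **incorrect** if $x_t\ge\alpha_t$. All other answers are correct. A mechanism has **failure probability β** if, for every adaptive choice of values, all of its answers are correct with probability at least 1−β. If every margin equals α, we call α the **error**.

Our lower bounds assume accuracy only for fair coins. Our construction is accurate for every γ-source.

With fair coins, the usual mechanism [16] handles T = ∞ with $\alpha_t=O(c\log(t/\beta)/\varepsilon)$. For finite T, the discrete version in [15], with values clamped to a range of width O(α), stores only a threshold and a count. This takes O(log α) bits when ε ≤ 1.

## 3 Unbounded Streams

Unless a source is named, probabilities in this section and the next refer to fair coins.

**Steering a rare event.** A source can raise the probability of a rare event by a large factor. A finite version of this fact, with a sharper exponent, is Lemma 1 of Gavinsky and Pudlák [10]. We give a proof by proportional betting.

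**Lemma 3.1.** *Let A be the event that the coins begin with one of a given set of finite strings, and let p = Pr[A] > 0. Some γ-source gives A probability at least $p^{1-\gamma}$.*

*Proof.* Let $p_i$ be the fair probability of A given the first i coins. If $p_{i-1}>0$, put $b_i=p_i/p_{i-1}-1$, and otherwise put $b_i=0$. The two outcomes of coin i give opposite values of $b_i$, both in [−1, 1]. Assigning each outcome probability $(1+\gamma b_i)/2$ therefore defines a γ-source.

We may assume that the strings defining A are prefix-free. If u is one of them, then $p_{|u|}=1$. So the source multiplies the probability of u by

$$\prod_{i\le|u|}(1+\gamma b_i)\ \ge\ \prod_{i\le|u|}(1+b_i)^{\gamma}=p^{-\gamma}.$$

Summing over u proves the lemma. □

**An example.** Take Discrete Sparse Vector [15, Algorithm 2] with unit granularity and sensitivity. Suppose that the number of coins it reads in a round does not depend on the value. Because of clamping, each round outputs ⊤ with probability at least some p > 0. Equality holds when the noisy threshold is $Q_{min}+w$ and the value is $Q_{min}$.

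Some coin string u selects this threshold and then answers ⊥ on $Q_{min}$ but ⊤ on $Q_{min}+1$. Let all later values be $Q_{min}$. Consider a source that is fair except after u, where it steers toward $\bot^t$. On the first stream, $\bot^t$ has probability at least $2^{-|u|}(1-p)^{(1-\gamma)(t-1)}$. On the second stream, its probability is still at most $(1-p)^t$. The ratio is unbounded in t.

### Proof of Impossibility

We first extend the example to arbitrary mechanisms. Once the coins have distinguished two inputs, the rest of the transcript cannot be very unpredictable.

**Lemma 3.2.** *Let $\mathcal M$ be ε-private under bias γ. Fix a deterministic analyst for the rounds t ≥ 2, and let Y and Y′ be the transcripts for first values v and v′. Let Π be a prefix-free set of coin strings, on each of which round 1 finishes for both values, with different answers. Let $\mathcal G$ be a set of finite complete transcripts such that*

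$$\Pr[Y=y\mid\text{the coins begin with }u]\le\tau\qquad\text{for all }u\in\Pi,\ y\in\mathcal G.$$

*Writing Π also for the event that the coins begin with a string in Π,*

$$\Pr[\Pi\text{ and }Y\in\mathcal G]\le e^{|v-v'|\varepsilon}\,\tau^{\gamma}.$$

*Proof.* Fix $y\in\mathcal G$, and let $p_u$ be the conditional probability in the statement. Define a source R that is fair except after strings $u\in\Pi$ with $p_u>0$. After such a string, R steers toward Y = y as in Lemma 3.1. Then

$$\Pr_R[Y=y]\ \ge\ \sum_{u\in\Pi}2^{-|u|}p_u^{1-\gamma}\ \ge\ \tau^{-\gamma}\Pr[\Pi\text{ and }Y=y].$$

Whenever R steers, the first answer on v is $y_1$, so the first answer on v′ is not. Hence $\Pr_R[Y'=y]=\Pr[Y'=y]$. Applying privacy under R a total of |v−v′| times gives

$$\tau^{-\gamma}\Pr[\Pi\text{ and }Y=y]\le e^{|v-v'|\varepsilon}\Pr[Y'=y].$$

Although R depends on y, this inequality involves only fair coins. We can therefore sum it over $y\in\mathcal G$. □

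Next we show that an analyst can force correct transcripts to be unpredictable.

**Lemma 3.3.** *Let $\mathcal M$ be ε-private with fair coins. Fix $x_1$ and 0 < λ < 1. There is a deterministic analyst with first value $x_1$ such that in every round t ≥ 2, given any earlier answers of positive probability:*

1. *if ⊤ would be correct, its conditional probability is at most $e^{\varepsilon}\lambda$;*
2. *if ⊥ would be correct, its conditional probability is at most 1−λ.*

*Proof.* Let p(v) be the conditional probability of ⊤ when $x_t=v$. The probability of the earlier answers does not depend on v, so privacy gives $p(v)\le e^\varepsilon p(v-1)$.

The analyst submits the smallest $v\in[-\alpha_t,\alpha_t]$ with p(v) > λ, or $\alpha_t$ if there is none. If ⊤ is correct, then $v>-\alpha_t$, so p(v−1) ≤ λ. If ⊥ is correct, then $v<\alpha_t$, so p(v) > λ. □

**Theorem 3.4.** *Let γ > 0, ε < ∞, β < 1/2 and c ≥ 1, and fix any finite margins $\alpha_1,\alpha_2,\dots$. No mechanism with T = ∞ is ε-private under bias γ and has failure probability β. This holds even if accuracy is required only for fair coins and for streams fixed in advance.*

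*Proof.* Suppose that such a mechanism exists. By stopping it at its first ⊤, we may assume c = 1.

Put $v=-\alpha_1$ and $v'=\alpha_1$. Choose n so that, except with probability (1−2β)/2, round 1 finishes within n coins on both values. Let Π consist of the n-bit strings on which round 1 finishes with ⊥ for v and with ⊤ for v′.

Fix λ and take the analyst of Lemma 3.3 with $x_1=v$. All answers before the last are ⊥, so this analyst amounts to a fixed stream. By item 2, the probability of an infinite correct run is zero. Let $\mathcal G$ be the set of finite correct transcripts. Accuracy on this stream, together with accuracy of the first answer on v′, gives

$$\Pr[\Pi\text{ and }Y\in\mathcal G]\ \ge\ 1-2\beta-\frac{1-2\beta}{2}=\frac{1-2\beta}{2}.$$

Each $y\in\mathcal G$ ends with a correct ⊤ in a round t ≥ 2, so $\Pr[Y=y]\le e^\varepsilon\lambda$. Conditioning on n coins multiplies this probability by at most $2^n$. Lemma 3.2 now gives

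$$\frac{1-2\beta}{2}\le e^{2\alpha_1\varepsilon}\,(2^ne^{\varepsilon}\lambda)^{\gamma}.$$

Since n does not depend on λ, letting λ → 0 gives a contradiction. □

The margins in Theorem 3.4 may grow arbitrarily fast, so the theorem transfers to other tasks. A *continual counter* reads an infinite stream of bits and, after each bit, outputs an estimate of the sum so far. Adjacent streams differ in one bit.

**Corollary 3.5.** *Let γ > 0, ε < ∞, b < 1/2, β < 1/2 and $t^*<\infty$. No continual counter is ε-differentially private for every γ-source and, on every fixed stream, has error at most bt at all times $t\ge t^*$ with probability at least 1−β.*

*Proof.* Choose even times $0=t_0<t_1<\cdots$ with $t_1\ge t^*$ and $t_{i-1}<(1/2-b)t_i$. Put $\alpha_i=(t_i-t_{i-1})/2$.

Given $x_i$, clamp it to $[-\alpha_i,\alpha_i]$. Feed the counter $\alpha_i+x_i$ ones followed by $\alpha_i-x_i$ zeros. Answer ⊤ exactly when the estimate at time $t_i$ exceeds $t_i/2$. Changing one value by 1 changes at most one bit, so the resulting mechanism has the privacy used in Theorem 3.4.

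Suppose the counter is accurate. If $x_i=-\alpha_i$, the estimate is at most $t_{i-1}+bt_i<t_i/2$. If $x_i=\alpha_i$, it is at least $t_i-t_{i-1}-bt_i>t_i/2$. So all answers are correct, contradicting Theorem 3.4. □

## 4 Finite Memory

If T is known, a mechanism can try to avoid this attack by drawing its randomness before its first answer. The next theorem shows that it must do so, and must store what it draws.

**Theorem 4.1.** *Let 2 ≤ c ≤ T < ∞. Suppose that $\mathcal M$ is ε-private under bias γ and has memory S. Suppose also that, for adaptively chosen values, it has error α with failure probability β ≤ 1/(32α). Then*

$$S\ \ge\ (c-1)\log\frac{T-1}{8e^{\varepsilon}c}\ -\ \frac{2\varepsilon+3\log(32\alpha)}{\gamma}.$$

*Proof.* Put $\lambda=8(c+\ln(32\alpha))/(T-1)$. Since ln(1+z) ≤ z,

$$(c-1)\log\frac1{e^\varepsilon\lambda}\ \ge\ (c-1)\log\frac{T-1}{8e^\varepsilon c}-\log(32\alpha).\tag{1}$$

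If λ ≥ 1, then (1) shows that the claimed bound is negative. So assume λ < 1.

**Part 1: a pair of values that the coins distinguish.** Run round 1 on each value in [−α, α] with the same coins. With probability at least 1−2β ≥ 7/8, the answers at the two endpoints differ. In that case some adjacent values v, v′ receive different answers. We order them so that the run on v reads at least as many coins as the run on v′.

There are 4α ordered adjacent pairs, so some fixed pair (v, v′) has this property with probability at least 7/(32α). Let $\Pi_0$ be the set of strings that the run on v reads in round 1 when this happens. This set is prefix-free, and both first rounds finish on each of its strings.

**Part 2: unlikely transcripts.** Use the analyst of Lemma 3.3 with $x_1=v$. Let $\mathcal G$ be the set of correct transcripts with c answers ⊤. By item 1, each has probability at most $(e^\varepsilon\lambda)^{c-1}$.

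By item 2, each round t ≥ 2 produces something other than a correct ⊥ with conditional probability at least λ. So the probability of a correct transcript outside $\mathcal G$ is at most

$$\Pr[\mathrm{Bin}(T-1,\lambda)<c]\le e^{-\lambda(T-1)/8}\le\frac1{32\alpha},$$

by the Chernoff bound. Hence $\Pr[Y\notin\mathcal G]\le2/(32\alpha)$.

**Part 3: conditioning on the first round.** Call the first answer, together with the memory after round 1, the *state* of the run on v. There are at most $2^{S+1}$ states. Obtain Π from $\Pi_0$ by removing the strings whose state has probability below $2^{-S}/(64\alpha)$. This removes probability at most 1/(32α), so

$$\Pr[\Pi\text{ and }Y\in\mathcal G]\ge\frac{7-2-1}{32\alpha}=\frac1{8\alpha}.$$

The rest of the run depends on $u\in\Pi$ only through its state. Given u, each $y\in\mathcal G$ therefore has probability at most

$$\tau=64\alpha\,2^S(e^\varepsilon\lambda)^{c-1}.$$

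Lemma 3.2 gives $1/(8\alpha)\le e^\varepsilon\tau^\gamma$, that is,

$$S\ge(c-1)\log\frac1{e^\varepsilon\lambda}-\log(64\alpha)-\frac{\varepsilon\log e+\log(8\alpha)}{\gamma}.$$

Combining this with (1) and γ < 1 proves the theorem. □

A mechanism can always be stopped early, so for large T we may replace c by min{c, ⌊(T−1)/44⌋}. For ε ≤ 1 this gives S ≥ Ω(H) − O(log(2α)/γ), where H = c log(eT/c).

**Caveat:** The proof uses the condition β ≤ 1/(32α). Without it, a mechanism could simply fail whenever the coins distinguish adjacent values. The usual sparse vector meets the condition, since its error grows only logarithmically in 1/β.

## 5 Layered Sparse Vector

We now construct a mechanism for finite T. It draws all of its coins at the start. The order in which they are drawn still matters, since the last coins can expose the earlier ones.

We therefore draw the noise in layers. The first layer supplies coarse noise to all T queries, and each later layer supplies finer noise to all of them. Each layer settles most of the remaining uncertainty about the transcript. By the time the noise is fine enough to distinguish adjacent values, there is little left for the source to steer.

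Fix 0 < ε ≤ 1, 0 < β ≤ 1/2 and 0 < θ ≤ 1/40.

**Drawing a seed.** Each layer is described by a short seed. We obtain it from a walk on an expander, an idea due to Doron, Moshkovitz, Oh and Zuckerman [8]. We need the following two-sided guarantee, which is proved in the Appendix.

**Lemma 5.1.** *There is $\gamma_0=\gamma_0(\theta)>0$, with $1-\gamma_0\ge2^{-\theta}$, such that for each even m ≥ 6 some function* Seed *from O(m) coins to $\{0,1\}^m$ has the following property. For every $\gamma_0$-source and every $g:\{0,1\}^m\to[0,1]$ with uniform mean μ,*

$$\tfrac14\mu^{1+\theta}\le\mathbb E\,g(\mathrm{Seed})\le4\mu^{1-\theta}.$$

**Parameters.** Put

$$H=c\log\frac{eT}{c},\qquad N=\Big\lceil2H+2\log\frac2\beta\Big\rceil,\qquad\phi=2^{-3N},$$

$$s=\lceil8/\theta\rceil,\qquad\kappa=20\theta,\qquad J=\Big\lceil\frac{\ln N}{\ln(1/\kappa)}\Big\rceil,$$

$$L=\Big\lceil\Big(\frac{32C}{\theta\varepsilon}\Big)^{1/(1-\theta)}\Big\rceil,\qquad\eta=\frac{\phi^2}{L}.$$

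Here C ≥ 1 is the absolute constant of Lemma 5.5. Note that L ≥ s.

**The noise distribution.** Let $\sigma(z)=1/(1+e^{-z})$, let Λ have distribution function σ, and let ξ = ⌊LΛ⌋. For every integer a, we have Pr[a + ξ ≥ 0] = σ(a/L). For h ≥ 0, Bernoulli's inequality gives $1+e^he^{-z}\le(1+e^{-z})^{e^h}$, and so

$$\sigma(z-h)\ge\sigma(z)^{e^h},\qquad\sigma(z+h)\le\sigma(z)^{e^{-h}}.\tag{2}$$

The next lemma, also proved in the Appendix, says that one layer nearly settles a comparison.

**Lemma 5.2.** *For real z and χ ∈ {−1, 1}, let $q=\sigma(\chi z)$ and $\tilde q=\sigma(\chi s(z+\xi/L))$. Then $\mathbb E\,\tilde q^{1/2}\le q^{1-\theta}$ and $\mathbb E\,\tilde q^{2}\ge q^{1+\theta}$.*

**Expanding a seed.** We use the generator of Gopalan, Kane and Meka [13, Theorem 1.1]. It explicitly maps a seed of length $O(\ell\log^2\ell)$, where $\ell=\log(MT/\delta)$, to an element of $[M]^T$. For all $f_1,\dots,f_T$ with values in the complex unit disk, the expectation of $\prod_tf_t(\cdot)$ on its output is within δ of the expectation on uniform independent symbols.

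Take δ = η/2 and log M = O(log(T/η)). By inverse transform sampling, map each symbol to an integer whose distribution function is within η/(2T) of that of ξ. This changes the mean of a monotone [0, 1]-valued function by at most η/(2T). We obtain a map Expand from $\{0,1\}^m$ to $\mathbb Z^T$ such that, for a uniform seed k and all monotone $f_t:\mathbb Z\to[0,1]$,

$$\Big|\,\mathbb E\prod_tf_t(\mathrm{Expand}(k)_t)-\prod_t\mathbb Ef_t(\xi)\Big|\le\eta.\tag{3}$$

Each $f_t$ may be increasing or decreasing. We pad the seed so that m is even and at least 6.

**Covering very unlikely transcripts.** As in Balcer and Vadhan [1], we occasionally output a data-independent transcript. There are at most $\sum_{i\le c}\binom Ti\le2^H$ complete transcripts, and we give each a distinct N-bit code. If the last N coins equal a code, we output that transcript and call this an *override*.

Given the earlier coins of a $\gamma_0$-source, each code has probability between $2^{-(1+\theta)N}$ and $2^{-(1-\theta)N}$. So an override has conditional probability at most $2^{H-N/2}\le\beta/2$, and every transcript has probability at least $\sqrt\phi$.

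**Algorithm 1** Layered Sparse Vector

***Inputs:*** *a stream of integers $x_1,\dots,x_T$, a maximum positive count c, and the parameters above.*
***Outputs:*** *a stream of answers in {⊥, ⊤}.*

```
 1: procedure LayeredSV
 2:     for j = 0, 1, ..., J do
 3:         k_j ← Seed(next coins)
 4:     o ← next N coins
 5:     for t = 1, ..., T do
 6:         receive x_t
 7:         ν_t ← Σ_j s^(J−j) · Expand(k_j)_t
 8:         if o is the code of a transcript y then output y_t
 9:         else if x_t + ν_t ≥ 0 then output ⊤
10:         else output ⊥
11:         if c answers have been ⊤ then stop
```

### Proof of Privacy

Fix a $\gamma_0$-source, a stream x and a complete transcript y. Probabilities now refer to this source. Let $\mathbb E_j$ denote expectation given all the coins read for the seeds $k_0,\dots,k_{j-1}$. Let $P\ge\sqrt\phi$ be the probability that the mechanism outputs y on x.

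Write $\xi_{t,j}=\mathrm{Expand}(k_j)_t$. Let $\chi_t=1$ if $y_t=\top$, and $\chi_t=-1$ otherwise. For 0 ≤ j ≤ J, define

$$z_{t,j}=\frac{x_t+\sum_{i<j}s^{J-i}\xi_{t,i}}{Ls^{J-j}},\qquad w_j=\prod_{t\le|y|}\sigma(\chi_tz_{t,j}).$$

Thus $z_{t,j+1}=s(z_{t,j}+\xi_{t,j}/L)$ for j < J. We use $w_j$ as an estimate of the probability of y before layer j is drawn.

Let $w_{J+1}$ be the indicator that the comparisons $x_t+\nu_t\ge0$ reproduce y. For all j, put $\bar w_j=\max\{w_j,\phi\}$.

**Lemma 5.3.** *For 0 ≤ j ≤ J, we have $\mathbb E_j\,w_{j+1}^{1/2}\le8\bar w_j^{1-2\theta}$. If $w_j\ge\phi$, then also $\mathbb E_j\,w_{j+1}^2\ge w_j^{1+3\theta}/16$.*

*Proof.* Suppose first that layer j consisted of independent copies of ξ. The two expectations would then be at most $w_j^{1-\theta}$ and at least $w_j^{1+\theta}$, respectively. For j < J this follows from Lemma 5.2, and for j = J both would equal $w_J$.

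Both random variables are products of monotone functions of the $\xi_{t,j}$. Applying (3) and then Lemma 5.1 gives

$$\mathbb E_j\,w_{j+1}^{1/2}\le4(w_j^{1-\theta}+\eta)^{1-\theta}\le8\bar w_j^{1-2\theta}.$$

If $w_j\ge\phi$, then $\eta\le w_j^{1+\theta}/2$, and in the same way

$$\mathbb E_j\,w_{j+1}^2\ge\tfrac14\big(w_j^{1+\theta}/2\big)^{1+\theta}\ge w_j^{1+3\theta}/16.\qquad\square$$

Let A be the event that there is no override and the comparisons reproduce y. Put $W_j=\mathbb E_j\mathbf 1_A$ and $K_j=32^{J+2-j}$. The next lemma shows that the losses in the exponent do not accumulate across layers.

**Lemma 5.4.** *For 0 ≤ j ≤ J+1, we have $W_j\le K_j\bar w_j^{1-2\theta}$. If $w_j\ge\phi$, then also $W_j\ge w_j^{1+3\theta}/K_j$.*

*Proof.* We use downward induction on j. The case j = J+1 holds because $w_{J+1}$ is an indicator and $w_{J+1}/2\le W_{J+1}\le w_{J+1}$.

For j ≤ J, the induction hypothesis and Lemma 5.3 give

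$$W_j=\mathbb E_jW_{j+1}\le K_{j+1}\big(\mathbb E_jw_{j+1}^{1/2}+\phi^{1-2\theta}\big)\le9K_{j+1}\bar w_j^{1-2\theta}.$$

The hypothesis also implies $K_{j+1}W_{j+1}\ge w_{j+1}^2-\phi^2$, whether or not $w_{j+1}\ge\phi$. If $w_j\ge\phi$, it follows that

$$K_{j+1}W_j\ge w_j^{1+3\theta}/16-\phi^2\ge w_j^{1+3\theta}/32.$$

The last step uses $w_j^{1+3\theta}\ge\phi^{3/2}$ and $\sqrt\phi\le1/32$. □

We now come to the main estimate. Before the first layer, the bounds of Lemma 5.4 can be exponentially far apart. Before the last layer, the upper bound is correct on average up to a constant factor.

**Lemma 5.5.** *There is an absolute constant C such that $\mathbb E\,\bar w_J^{1-2\theta}\le CP$.*

*Proof.* Put $Q_j=\max\{1,\ \mathbb E[\bar w_j^{1-2\theta}]/P\}$. Fix j < J, and abbreviate $W=W_{j+1}$, $\bar w=\bar w_{j+1}$ and $K=K_{j+1}$. Pointwise,

$$\bar w^{1-2\theta}\le KW\bar w^{-5\theta}+P.$$

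If $w_{j+1}\ge\phi$, this follows from the lower bound of Lemma 5.4. Otherwise the left side is at most $\sqrt\phi\le P$.

Since 5θ = κ/4 and $\mathbb EW=\Pr[A]\le P$, Hölder's inequality gives

$$\mathbb E[W\bar w^{-5\theta}]\le P^{1-\kappa}\,\mathbb E[W\bar w^{-1/4}]^{\kappa}.$$

By the upper bound of Lemma 5.4 and then Lemma 5.3,

$$\mathbb E[W\bar w^{-1/4}]\le K\,\mathbb E\bar w^{1/2}\le K\big(8\,\mathbb E\bar w_j^{1-2\theta}+\sqrt\phi\big)\le9KPQ_j.$$

Combining the three displays yields $Q_{j+1}\le10K_{j+1}^2Q_j^{\kappa}$. Also $\ln Q_0\le\ln(1/P)\le2N$. Therefore

$$\ln Q_J\le2N\kappa^J+\sum_{i\ge0}\kappa^i\ln\big(10\cdot32^{2(i+2)}\big).$$

Since $N\kappa^J\le1$ and κ ≤ 1/2, the right side is bounded by an absolute constant. □

**Theorem 5.6.** *For every ζ > 0 there are θ and $\gamma_0>0$ such that the following holds for all 1 ≤ c ≤ T < ∞, 0 < ε ≤ 1 and 0 < β ≤ 1/2. Algorithm 1 is ε-private under bias $\gamma_0$. For every $\gamma_0$-source and adaptively chosen values, it has failure probability β with error*

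$$\alpha=O\big((N/\varepsilon)^{1+\zeta}\log(T/\beta)\big),\qquad\text{where }N=\Theta\big(c\log(eT/c)+\log(1/\beta)\big).$$

*Its memory is $O(n\log^3n)$, where n = N + log(1/ε). The implied constants depend only on ζ.*

*Proof.* **Part 1: privacy.** We verify a consistency property in the spirit of [5]. Let x′ be adjacent to x. Let E be the event that the comparisons reproduce y on x but not on x′.

Condition on the layers before J. The indicator of E is then a difference of two products of monotone functions of layer J. The first product indicates that x gives y, and the second that both streams give y.

Replacing x by x′ moves each $z_{t,J}$ by at most 1/L. If layer J consisted of independent copies of ξ, then by (2) and $e^{1/L}\le1+2/L$, the probability of E would be at most

$$w_J-w_J^{1+2/L}\le\frac2L\,w_J\ln\frac1{w_J}\le\frac2{\theta L}\,w_J^{1-\theta}.$$

By (3), using a uniform seed adds at most 2η, for a total of at most $4\bar w_J^{1-\theta}/(\theta L)$. Lemmas 5.1 and 5.5 and the choice of L now give

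$$\Pr[E]\le\frac{16}{\theta}L^{\theta-1}\,\mathbb E\bar w_J^{1-2\theta}\le\frac{16C}{\theta}L^{\theta-1}P\le\frac\varepsilon2P.$$

An override gives the same output on both streams. So y has probability at least $P-\Pr[E]\ge e^{-\varepsilon}P$ on x′. Summing over complete transcripts gives the inequality for prefixes.

**Part 2: accuracy.** Put $B=\lceil\ln(256T(J+1)^2/\beta^2)\rceil$, which is O(log(T/β)). Both $e^{-B}$ and $\eta\le2^{-6N}$ are at most $\beta^2/(256T(J+1)^2)$.

By (3), a uniform seed produces some entry of magnitude above LB with probability at most $2T(e^{-B}+\eta)$. By Lemma 5.1, the probability that any layer has such an entry is at most

$$4(J+1)\sqrt{2T(e^{-B}+\eta)}\le\beta/2.$$

An override also has probability at most β/2. Outside these two events, $|\nu_t|<2LBs^J$ for all t. Every answer is then correct for $\alpha=2LBs^J$, however the values are chosen.

Finally, $s^J\le sN^{\ln s/\ln(1/\kappa)}$. As θ → 0, both ln s/ln(1/κ) and 1/(1−θ) tend to 1. We choose θ so that both are at most 1+ζ.

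**Part 3: memory.** The mechanism stores J+1 = O(log N) seeds, the string o and two counters. Since log(T/η) = O(n), each seed has $O(n\log^2n)$ bits. □

**Corollary 5.7.** *Fix a sufficiently small constant γ > 0. Let 2 ≤ c ≤ T with T sufficiently large, and put H = c log(eT/c). Consider mechanisms that are 1-private under bias γ and have error ⌈H³⌉ with failure probability $T^{-4}$ for adaptively chosen values. The least memory of such a mechanism is Ω(H) and O(H log³ H).*

*Proof.* Since log T ≤ H, Theorem 5.6 with ζ = 1/2 has N = O(H) and error $O(H^{5/2})$. This gives the upper bound. Since H ≤ T log e, we have $T^{-4}\le1/(32\lceil H^3\rceil)$ for large T. Theorem 4.1 then gives S ≥ Ω(H) − O(log H/γ) = Ω(H). □

With fair coins, O(log H) bits suffice for the same task. An arbitrarily small constant bias therefore increases the required memory exponentially.

## 6 Discussion

**Lazy and eager sampling.** With fair coins, it makes no difference whether noise is drawn in advance or when it is needed, and [15] uses this freedom to save precision. With biased coins the two are different. Under the conditions of Theorem 4.1, a mechanism with moderate error must hold Ω(H) bits by the time it gives its first answer. On an unbounded stream, no finite amount of preparation is enough.

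**How many fair coins are needed?** A run that reads h coins produces a transcript of probability at least $2^{-h}$. Apply Part 2 of the proof of Theorem 4.1 with λ = 8c/(T−1). It shows that an adaptive analyst can make any ε-private mechanism read at least $(c-1)\log\frac{T-1}{8e^\varepsilon c}$ fair coins, with probability at least $1-\beta-e^{-c}$, whatever its error.

In contrast, Canonne, Su and Vadhan [2] answer a batch of T counting queries with O(log T) coins in expectation. Cohen et al. [4] prove a related lower bound for adaptive data analysis, where the mechanism sees the queries themselves and the number of queries exceeds the sample size.

**What is not covered.** Our lower bounds concern pure privacy, and the distinguishing events may have very small probability. They apply to mechanisms that receive values one at a time. This includes continual release and the sparse vector variants in [15, 16], but not mechanisms that inspect a static database directly. Our construction needs small bias, and its error exceeds that of ordinary sparse vector. We leave open whether this gap is necessary, and how much memory is needed when β is much larger than 1/α.

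## 7 Summary

Pure differential privacy tolerates biased coins for a single count, but not for sparse vector or continual counting on unbounded streams. For a known number of queries and small bias, sparse vector can be recovered by drawing its noise in advance, from coarse to fine. For adaptive queries at high confidence, the memory that this takes is necessary up to polylogarithmic factors.

## References

[1] Victor Balcer and Salil Vadhan. 2018. Differential Privacy on Finite Computers. In *ITCS*.

[2] Clément Canonne, Francis Su, and Salil Vadhan. 2025. The Randomness Complexity of Differential Privacy. In *ITCS*.

[3] T.-H. Hubert Chan, Elaine Shi, and Dawn Song. 2011. Private and Continual Release of Statistics. *ACM Transactions on Information and System Security* 14, 3.

[4] Edith Cohen, Haim Kaplan, Yishay Mansour, Shay Sapir, Uri Stemmer, and Eliad Tsfadia. 2026. Is Randomness Necessary for Adaptive Data Analysis? arXiv:2607.07085.

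[5] Yevgeniy Dodis, Adriana López-Alt, Ilya Mironov, and Salil Vadhan. 2012. Differential Privacy with Imperfect Randomness. In *CRYPTO*. 497–516.

[6] Yevgeniy Dodis, Shien Jin Ong, Manoj Prabhakaran, and Amit Sahai. 2004. On the (Im)possibility of Cryptography with Imperfect Randomness. In *FOCS*.

[7] Yevgeniy Dodis and Yanqing Yao. 2015. Privacy with Imperfect Randomness. In *CRYPTO*.

[8] Dean Doron, Dana Moshkovitz, Justin Oh, and David Zuckerman. 2023. Almost Chor-Goldreich Sources and Adversarial Random Walks. In *STOC*.

[9] Cynthia Dwork, Moni Naor, Toniann Pitassi, and Guy Rothblum. 2010. Differential Privacy under Continual Observation. In *STOC*.

[10] Dmitry Gavinsky and Pavel Pudlák. 2020. Santha-Vazirani Sources, Deterministic Condensers and Very Strong Extractors. arXiv:1907.04640.

[11] Cesare Gerolimetto Fabrello, Valeria Rossi, Alberto Trombetta, and Massimo Caccia. 2026. Empirical Analysis of Randomness Quality in Differential Privacy Mechanisms. arXiv:2609.20561.

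[12] Jesse Goodman, Xin Li, and David Zuckerman. 2024. Improved Condensers for Chor-Goldreich Sources. In *FOCS*. arXiv:2410.08142.

[13] Parikshit Gopalan, Daniel Kane, and Raghu Meka. 2018. Pseudorandomness via the Discrete Fourier Transform. *SIAM Journal on Computing* 47, 6.

[14] Shlomo Hoory, Nathan Linial, and Avi Wigderson. 2006. Expander Graphs and Their Applications. *Bulletin of the AMS* 43, 4.

[15] Christina Ilvento. Implementing the Sparse Vector Technique and Variants: Vulnerabilities and Mitigation via Exact Implementation. Working paper.

[16] Min Lyu, Dong Su, and Ninghui Li. 2016. Understanding the Sparse Vector Technique for Differential Privacy. arXiv:1603.01699.

[17] Miklos Santha and Umesh Vazirani. 1986. Generating Quasi-random Sequences from Semi-random Sources. *Journal of Computer and System Sciences* 33, 1, 75–87.

## A Additional Proofs

### Proof of Lemma 5.1

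*Proof.* The Margulis–Gabber–Galil graph on $(\mathbb Z/2^{m/2}\mathbb Z)^2$ is 8-regular, and its nontrivial eigenvalues have absolute value at most 5√2 [14, Section 8]. A fixed power of this graph has constant degree $2^d$, and its walk operator G has norm at most 1/4 on functions of mean zero.

Define $\gamma_0$ by $(1-\gamma_0)^d=4^{-\theta}$. The function Seed starts at a fixed vertex, takes 2m steps using d coins for each, and returns the endpoint.

Let $f_i$ be the density of the position after i steps. Densities and norms are taken relative to the uniform distribution. Given any history, the probability of each edge label is within a factor $4^\theta$ of $2^{-d}$. So, pointwise,

$$4^{-\theta}Gf_i\le f_{i+1}\le4^{\theta}Gf_i.\tag{4}$$

In particular, $\|f_{i+1}\|_2\le2(1+\|f_i\|_2/4)$. Since $\|f_0\|_2=2^{m/2}$, we have $\|f_i\|_2\le5$ for all i ≥ m.

First let g be the indicator of a nonempty set. Put $k=\lceil\log_4(10/\mu)\rceil$. Since $\mu\ge2^{-m}$ and m ≥ 6, we have k ≤ m. Therefore

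$$|\langle G^kf_{2m-k},g\rangle-\mu|\le5\cdot4^{-k}\le\mu/2.$$

Applying (4) k times shows that $\langle f_{2m},g\rangle$ is within a factor $4^{\theta k}\le(40/\mu)^\theta\le2\mu^{-\theta}$ of $\langle G^kf_{2m-k},g\rangle$. This proves both bounds for indicators, the empty set being trivial.

For general g, integrate these bounds over the level sets {g > h} for h ∈ [0, 1], and apply Jensen's inequality. □

### Proof of Lemma 5.2

*Proof.* For p ∈ {1/2, 2}, let V have distribution function $\sigma^p$ and be independent of Λ. In both cases $\Pr[|V|>h]\le3e^{-h/2}$. Put $X=\exp(|V|/s+1/L)$. Integrating the tail bound and using L ≥ s ≥ 320 gives

$$\mathbb EX\le e^{1/s}\Big(1+\frac6{s-2}\Big)\le1+\frac8s\le1+\theta.$$

By the definition of V, we have $\mathbb E\,\tilde q^{\,p}=\Pr[V\le\chi s(z+\xi/L)]$. Also |ξ/L − Λ| ≤ 1/L, and χΛ has the same distribution as Λ. Conditioning on V therefore gives

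$$\mathbb E\,\sigma(\chi z-\ln X)\le\mathbb E\,\tilde q^{\,p}\le\mathbb E\,\sigma(\chi z+\ln X).$$

By (2) and Jensen's inequality, the left side is at least $\mathbb E\,q^X\ge q^{\mathbb EX}\ge q^{1+\theta}$.

The function $\sigma(\chi z+\ln X)=X/(X+e^{-\chi z})$ is concave and increasing in X. So, again by (2), the right side is at most

$$\sigma(\chi z+\ln(1+\theta))\le q^{1/(1+\theta)}\le q^{1-\theta}.\qquad\square$$
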